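# SHORT PROOFS FOR LEARNING WITH ADAPTIVE WITNESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In explanation-assisted learning, each positive training bag arrives with an instance that witnesses its label. Anonymous (2027) showed that, already at VC dimension two, three protocols can have different sample complexities: witnesses chosen without memory, witnesses chosen using the history, and no witnesses. We give a short, self-contained proof of the full separation. On a streamlined version of their family, any set of witnesses is equivalent to at most two of its members, and what the witnesses imply can grow at most $q$ times. These facts form one lemma. It bounds the VC and Littlestone dimensions and shows that the classical closure algorithm attains both witness rates. The proof needs no robust learning, bagging, majority vote or optimal PAC learner. We also give a short, independent proof of their other main theorem, that history is harmless at VC dimension one.

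## 1 INTRODUCTION

A labeled example often has several correct explanations, and someone has to choose among them. Suppose an input is a bag of instances and is positive when it meets an unknown target set. Any instance in the intersection, called a *witness*, explains a positive label. If the intersection is $\{a,b\}$, a *memoryless* provider chooses between $a$ and $b$ by a fixed rule. A *causal* provider may first consult what it has already revealed.

Anonymous (2027), henceforth the source paper, showed that this distinction matters. Its main theorem gives families of VC dimension two on which learning takes order $1$, $q$ or $q^2$ examples, according as witnesses are memoryless, causal or absent. The proof obtains the three upper bounds from three different general learners. The memoryless bound alone passes through adversarially robust learning, a second-moment inequality, a bootstrap vote and confidence amplification. Two further case analyses compute the dimensions. This raises a question:

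> *Is there one elementary property of the family that accounts for its dimensions and its rates?*

### 1.1 Our contributions

- **The separation from one lemma.** Our instances are words. We assign to a set of words a rank between $0$ and $q$. Two of the words attain this rank, and every informative witness raises it (Lemma 4.2). Four of the upper bounds follow in a few lines each, and the fifth is a union bound. All three sample lower bounds reduce to one textbook estimate (Section 4).
- **VC dimension one from one list.** We list the instances on which the target differs from a reference target, and check that each record reveals enough of the list to classify its bag. This replaces the source paper's tree of targets, hulls and gates (Section 3).

The two sections can be read independently. No result is used without proof.

### 1.2 Related work

**Adaptive witnesses.** The model and both theorems are due to the source paper, and we know of no other proof of either. We keep its central idea of masking the bag labels by affine functions, with a fresh pad for each new positive bag. We also keep its code-bit bags and a shortened form of its query tree. Its dimension proofs already observe that diverging witnesses determine the labels, and they use closure prediction on instances. Our step is to capture this in a rank that also drives the learning bounds. We drop its cap on the pads, its requirement of distinct indices and its replay of stored witnesses, and with them the case analyses.

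**Secret sharing.** The mask is a variant of the threshold-two scheme of Shamir (1979). Bar Oz et al. (2025) use secret sharing for lower bounds in learning from feature feedback. In private learning, Stemmer & Tsfadia (2026, Lemma 3.1) bound a VC dimension by two through a similar argument, in which two positive examples determine a line.

**Learning-theoretic tools.** The closure algorithm is classical (Natarajan, 1987; Helmbold et al., 1990). Our three-block argument is the size-two case of the stable-compression argument of Bousquet et al. (2020). Our causal bound converts a mistake bound for a monotone learner, as the source paper does for subspaces. Lemma 3.2 is a form of the tree order of Ben-David (2015). Proposition 2.1 is the standard lower bound of Blumer et al. (1989) and Ehrenfeucht et al. (1989).

## 2 PROBLEM FORMULATION

### 2.1 Bags and witnesses

Let $R$ be a finite set of *instances* and $\mathcal G\subseteq 2^R$ a known nonempty family of *targets*. A *bag* is any subset $A\subseteq R$. For $C\subseteq R$, put
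$$h_C(A)=\mathbf 1\{A\cap C\ne\varnothing\}.$$
For an unknown target $G$ and an unknown distribution $D$, the learner receives $m$ i.i.d. bags from $D$ with their labels under $h_G$. With each positive bag $A$, a provider supplies a *legal witness*, meaning an element of $A\cap G$. The learner outputs a bag classifier $\widehat h$, whose error is
$$\operatorname{err}(\widehat h)=\Pr_{A\sim D}[\widehat h(A)\ne h_G(A)].$$
Learners and classifiers may be randomized. The error averages over a classifier's test-time coins.

### 2.2 The three protocols

A provider may know $G$ and $D$. A *memoryless* provider draws each witness, with fresh coins, from a fixed distribution depending on the current bag. A *causal* provider may also use earlier records, but not future bags or the learner's coins. In the *label-only* protocol there are no witnesses.

Let $m^\star_{\rm mem}$, $m^\star_{\rm cau}$ and $m^\star_{\rm lab}$ be the least sample sizes at which some learner has $\Pr[\operatorname{err}(\widehat h)>\epsilon]\le\delta$ for every target, distribution and provider of the given kind. Clearly $m^\star_{\rm mem}\le m^\star_{\rm cau}\le m^\star_{\rm lab}$.

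### 2.3 Dimensions and a benchmark lower bound

We write $\mathrm{VC}(\mathcal G)$ for the VC dimension on instances. The Littlestone dimension $\mathrm{Ldim}(\mathcal G)$ is the greatest depth of a *shattered tree*: a complete binary tree of instance queries in which every branch agrees with some target. Logarithms without a base are natural.

**Proposition 2.1 (Standard lower bound).** *Let $B_1,\dots,B_k$ be distinct nonempty bags, $k\ge1$, and let the empty bag be negative. Suppose a label-only learner with $m$ examples has $\Pr[\operatorname{err}>\epsilon]\le\delta$ for all $2^k$ labelings of the $B_i$ and all distributions on $\{\varnothing,B_1,\dots,B_k\}$. Then*

*(a) $m\ge \log(1/\delta)/(12\epsilon)$ if $0<\epsilon,\delta\le1/4$;*

*(b) $m\ge (k+\log(1/\delta))/(28\epsilon)$ if $0<\epsilon,\delta\le1/8$.*

Appendix A recalls the proof.

If $\mathrm{VC}(\mathcal G)\ge1$, some singleton bag $\{r\}$ takes both labels. Its witness is forced, so it tells the learner nothing beyond the label. Part (a) therefore gives
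$$m^\star_{\rm cau}\ge m^\star_{\rm mem}\ge\frac{1+\log(1/\delta)}{24\epsilon}\qquad(0<\epsilon,\delta\le 1/4).\tag{1}$$

## 3 THE OPTIMAL RATE AT VC DIMENSION ONE

**Theorem 3.1** (Anonymous, 2027, Theorem 3.1). *Let $\mathrm{VC}(\mathcal G)\le1$. There is a deterministic learner whose output does not depend on which legal witnesses it receives. It makes at most one leave-one-out error on any finite list of bags. Against every causal provider, for $m\ge0$ and $0<\epsilon<1$,*
$$\Pr[\operatorname{err}(\widehat h)>\epsilon]\le(1-\epsilon)^m,\qquad \mathbb E\operatorname{err}(\widehat h)\le\frac1{m+1}.$$
*If $\mathrm{VC}(\mathcal G)=1$, then $m^\star_{\rm cau}=\Theta((1+\log(1/\delta))/\epsilon)$ for $0<\epsilon,\delta\le1/4$, and the minimax expected error is $\Theta(1/(m+1))$.*

### 3.1 Flip lists

Fix a reference target $O$, and let $X_r=\{H\in\mathcal G:r\in H\triangle O\}$. Order $R$ by nonincreasing $|X_r|$, with fixed tie-breaking. The *flip list* of a target $H$ is $H\triangle O$, written in this order.

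**Lemma 3.2.** *Two flip lists containing $r$ agree up to $r$.*

*Proof.* Let them be the lists of $G$ and $H$, and let $r'$ precede $r$ in the list of $G$. Both $X_r$ and $X_{r'}$ contain $G$ and omit $O$. They are therefore nested, since otherwise $\{r,r'\}$ would be shattered. As $|X_r|\le|X_{r'}|$, we get $H\in X_r\subseteq X_{r'}$, so $r'$ is in the list of $H$. Now exchange $G$ and $H$. □

### 3.2 The learner

Let $r_1,\dots,r_d$ be the flip list of the true target $G$. Put $G_j=O\triangle\{r_1,\dots,r_j\}$, so that $G_0=O$ and $G_d=G$.

The records certify some instance labels: witnesses are positive, and members of negative bags are negative. Among the certified instances whose labels disagree with $O$, the learner takes the last in the order. This is some $r_p$; put $p=0$ if there is none. By Lemma 3.2, the learner can compute $G_0,\dots,G_p$ from any flip list containing $r_p$. It outputs $h_{G_j}$ for the least $j\le p$ such that $G_j,\dots,G_p$ all label every training bag correctly. The proof shows that such a $j$ exists.

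### 3.3 Proof of Theorem 3.1

For a bag $A$, let $\tau(A)$ be the least $j$ such that $G_j,\dots,G_d$ all label $A$ correctly. Let $\tau^*$ be the maximum of $\tau$ over the training bags, or $0$ if there are none.

**The output is $h_{G_{\tau^*}}$.** This is clear if $\tau^*=0$. Otherwise $G_{\tau^*-1}$ mislabels some training bag $A$. If $A$ is positive, its witness lies in $G\setminus G_{\tau^*-1}$. If $A$ is negative, one of its members lies in $G_{\tau^*-1}\setminus G$. In both cases the record certifies one of $r_{\tau^*},\dots,r_d$, so $p\ge\tau^*$. The sets $G_{\tau^*},\dots,G_p$ fit the training labels and $G_{\tau^*-1}$ does not, which proves the claim. Hence the output is independent of the witnesses, and it errs on $A$ only if $\tau(A)>\tau^*$.

**Upper bounds.** A held-out bag can be mislabeled only if its value of $\tau$ exceeds all the others. So there is at most one leave-one-out error, and exchangeability of $m+1$ bags gives the bound $1/(m+1)$. Next let $j$ be largest with $\Pr_D[\tau\ge j]>\epsilon$. Once $\tau^*\ge j$, the error is at most $\Pr_D[\tau>j]\le\epsilon$. Finally, $\Pr[\tau^*<j]\le(1-\epsilon)^m$.

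**Lower bounds.** The sample bound is (1). For the expected error, take two targets that disagree on $r$. Give $\{r\}$ mass $1/(2m+2)$ and give the rest to $\varnothing$. With probability at least $1/2$ all training bags are empty, and any output has errors under the two targets that sum to at least $1/(2m+2)$. One target thus has expected error at least $1/(8m+8)$. □

## 4 THE SEPARATION AT VC DIMENSION TWO

**Theorem 4.1 (Main theorem).** *For each $q\ge3$ there is a finite family $\mathcal G_q\subseteq2^{R_q}$ with $\mathrm{VC}(\mathcal G_q)=2$, $\mathrm{Ldim}(\mathcal G_q)=q$ and $\log_2|R_q|=\Theta(q^2)$ for which, whenever $0<\epsilon,\delta\le1/8$,*
$$m^\star_{\rm mem}=\Theta\Big(\frac{1+\log(1/\delta)}{\epsilon}\Big),\quad m^\star_{\rm cau}=\Theta\Big(\frac{q+\log(1/\delta)}{\epsilon}\Big),\quad m^\star_{\rm lab}=\Theta\Big(\frac{q^2+\log(1/\delta)}{\epsilon}\Big).$$
*The implied constants are absolute. A single deterministic provider, defined on all bags and independent of $D$, forces the causal lower bound.*

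This contains Theorem 4.1 of the source paper, which assumes $q\ge17$ and $\epsilon\le1/64$. Table 1 compares the proofs.

| Step | Source paper | Here |
|---|---|---|
| $\mathrm{VC}\le2$ | Case analysis of triples | Lemma 4.2(b) |
| $\mathrm{Ldim}\le q$ | Case analysis of the first divergence | Lemma 4.2(a) |
| Memoryless upper bound | Robust learning by bagging (Montasser, 2026), a second-moment bound (Aden-Ali et al., 2024), amplification | Closure and Lemma 4.2(b) |
| Causal upper bound | Optimal online learner (Littlestone, 1988), online-to-batch conversion, majority vote | Closure and Lemma 4.2(a) |
| Label-only upper bound | Optimal PAC learner (Hanneke, 2016) | Union bound |
| Causal lower bound | Posterior identity and a Chernoff bound | Simulation and Proposition 2.1 |

Table 1: Ingredients of the two proofs.

### 4.1 The target family

Put $n=q-1$ and $N=4^n$. A *letter* is a pair $(i,z)\in[n]\times\mathbb Z_N$, with *index* $i$ and *value* $z$. Let $R_q$ consist of all words of at most $n$ letters, including the empty word.

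Encode $S\subseteq[n]$ by the integer $\lambda_S=\sum_{i\in S}2^{i-1}<2^n$. For every $S\subseteq[n]$ and every vector of *pads* $u\in\mathbb Z_N^n$, the family $\mathcal G_q$ contains the target
$$G_{S,u}=\big\{(i_1,z_1)\cdots(i_d,z_d)\in R_q:\ i_t\in S\text{ and }z_t\equiv u_t+i_t\lambda_S\!\!\pmod N\text{ for all }t\le d\big\}.\tag{2}$$
Each target contains the empty word and is closed under taking prefixes. Counting gives
$$|\mathcal G_q|\le2^{2n^2+n},\qquad 2^{2n^2}=N^n\le|R_q|\le(1+nN)^n\le2^{3n^2}.\tag{3}$$
In particular, $\log_2|R_q|=\Theta(q^2)$.

For $z\in\mathbb Z_N^n$, write $w_z=(1,z_1)\cdots(1,z_n)$. If $1\in S$, let $H_{S,z}$ be the target $G_{S,u}$ with $u_t=z_t-\lambda_S$. The words of $H_{S,z}$ that use only the index $1$ are exactly the prefixes of $w_z$.

### 4.2 Two witnesses suffice

Let $W$ be a subset of a target. Its *closure* $\operatorname{cl}(W)$ is the intersection of all targets containing $W$. Two words form a *fork* if neither is a prefix of the other. Define the *rank*
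$$\rho(W)=\max_{w\in W}|w|+\mathbf 1\{W\text{ contains a fork}\}\ \in\{0,\dots,q\},$$
where the empty maximum is $0$. Both terms are nondecreasing in $W$.

**Lemma 4.2 (Rank lemma).** *Let $G\in\mathcal G_q$ and $W\subseteq G$.*

*(a) If $v\in G\setminus\operatorname{cl}(W)$, then $\rho(W\cup\{v\})>\rho(W)$.*

*(b) Some $P\subseteq W$ with $|P|\le2$ has $\operatorname{cl}(P)=\operatorname{cl}(W)$.*

*Proof.* (a) Suppose that adding $v\in G$ changes neither term of the rank. We show that $v\in\operatorname{cl}(W)$. Let $w$ be a longest word of $W$, or the empty word if $W=\varnothing$. Then $|v|\le|w|$. If $v$ is a prefix of $w$, we are done. Otherwise $v$ and $w$ form a fork, so $W$ must already contain a fork.

That fork displays distinct letters $(i,z)$ and $(j,z')$ at one position. Here $i\ne j$, since within a target the position and index determine the value. Write $G=G_{S,u}$, and let $G_{S',u'}$ be any target containing $W$. Subtracting the equations for the two letters in (2) gives
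$$(i-j)\lambda_S\equiv z-z'\equiv(i-j)\lambda_{S'}\pmod N.$$
Since $|(i-j)(\lambda_S-\lambda_{S'})|<n2^n<N$, we have $S'=S$. The letters of $w$ now force $u'_t=u_t$ for all $t\le|w|$. Hence $v\in G_{S',u'}$.

(b) Assume $W\ne\varnothing$. Let $P$ consist of a longest word $w\in W$ and, if there is one, a word of $W$ that is not a prefix of $w$. Then $\rho(P)=\rho(W)$, so (a) gives $W\subseteq\operatorname{cl}(P)$. Thus $P$ and $W$ lie in the same targets. □

### 4.3 The two dimensions

**VC dimension.** A shattered set $W$ lies in a target. By Lemma 4.2(b), every target containing a certain $P\subseteq W$ with $|P|\le2$ contains all of $W$. Shattering then forces $W=P$, so $\mathrm{VC}(\mathcal G_q)\le2$.

Conversely, take the two one-letter words of $G_{\{1,2\},0}$. They are shattered by targets with $S=\varnothing,\{1\},\{2\},\{1,2\}$ and a suitable first pad.

**Littlestone dimension.** Let $v_1,\dots,v_d$ be the queries on the all-positive branch of a shattered tree. They lie in a common target. A branch that first turns negative at $v_j$ shows that $v_j\notin\operatorname{cl}(\{v_1,\dots,v_{j-1}\})$. By Lemma 4.2(a), each query raises the rank, so $d\le q$.

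Conversely, after answers $b_1,\dots,b_{t-1}\in\{0,1\}$, with $t\le n$, query the word $(1,b_1)\cdots(1,b_{t-1})(1,1)$. Every answer sequence $b\in\{0,1\}^n$ agrees with the two distinct targets $H_{\{1\},b}$ and $H_{\{1,2\},b}$. One more query separates them, giving a shattered tree of depth $n+1=q$.

### 4.4 The three upper bounds

Both witness protocols use the *closure learner*. Let $W_s$ be the set of witnesses in the first $s$ records, and put $\widehat h_s=h_{\operatorname{cl}(W_s)}$. We have $W_s\subseteq\operatorname{cl}(W_s)\subseteq G$, and the closure grows with $s$. So $\widehat h_s$ fits the first $s$ bags, it has no false positives, and its error is nonincreasing in $s$.

**Memoryless witnesses.** Split $m=3b$ records into three blocks of size $b$. Let $C_j$ be the closure of the witnesses outside block $j$. The records are independent, so $C_j$ is independent of block $j$. The probability that $h_{C_j}$ has error above $\epsilon$ and yet fits block $j$ is therefore at most $(1-\epsilon)^b$.

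By Lemma 4.2(b), at most two records determine $\operatorname{cl}(W_m)$. Some block $j$ contains neither of them. For that block, $h_{C_j}=\widehat h_m$, which fits block $j$. Hence
$$\Pr[\operatorname{err}(\widehat h_m)>\epsilon]\le3(1-\epsilon)^b,\qquad\text{so}\qquad m^\star_{\rm mem}\le3\Big\lceil\frac{\log(3/\delta)}{\epsilon}\Big\rceil.\tag{4}$$

**Causal witnesses.** If $\widehat h_{s-1}$ mislabels bag $s$, that bag is positive and misses $\operatorname{cl}(W_{s-1})$. By Lemma 4.2(a), every legal witness then raises the rank. Consider the nonincreasing sequence
$$\Phi_s=2^{-\rho(W_s)}\,\mathbf 1\{\operatorname{err}(\widehat h_s)>\epsilon\}\le 1.$$
Given any history with $\Phi_{s-1}>0$, the fresh bag is mislabeled with probability above $\epsilon$, and then $\Phi_s\le\Phi_{s-1}/2$. Thus $\mathbb E\Phi_s\le(1-\epsilon/2)\,\mathbb E\Phi_{s-1}$. Since the rank is at most $q$,
$$\Pr[\operatorname{err}(\widehat h_m)>\epsilon]\le2^q\,\mathbb E\Phi_m\le2^qe^{-\epsilon m/2},\qquad\text{so}\qquad m^\star_{\rm cau}\le\Big\lceil\frac{2(q+\log(1/\delta))}{\epsilon}\Big\rceil.$$

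**Labels alone.** Output $h_H$ for any target $H$ that fits the labels. By a union bound, this fails with probability at most $|\mathcal G_q|(1-\epsilon)^m$. By (3),
$$m^\star_{\rm lab}\le\Big\lceil\frac{2n^2+n+\log(1/\delta)}{\epsilon}\Big\rceil.$$

### 4.5 The three lower bounds

**Memoryless witnesses.** This is (1).

**Causal witnesses.** The provider remembers only its latest witness $w$, initially the empty word. On a positive bag it follows this rule:

> Return a shortest legal witness that has $w$ as a prefix, possibly $w$ itself. If there is none, return any legal witness.

A fixed order on $R_q$ resolves all choices. The rule is deterministic, is defined on all bags, and does not use $D$.

For $i\in[n]$, let $E_i$ be the bag of all words in which the index $i$ occurs. Under $G_{S,u}$, it is positive exactly when $i\in S$. Suppose all training bags come from $\{\varnothing,E_1,\dots,E_n\}$. By induction, the provider repeats $w$ on a positive bag seen before, and appends one letter of index $i$ on a new positive bag $E_i$. At most $n$ bags are new, so there is always room to append. Thus, if $i_1,\dots,i_d$ are the distinct indices of the positive bags so far, in order of first appearance, the current witness is
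$$(i_1,z_1)\cdots(i_d,z_d),\qquad z_t=u_t+i_t\lambda_S.\tag{5}$$

The indices in (5) can be read from the labeled bags. Fix $S$ and the bag sequence, and let $u$ be uniform. Then the values $z_t$ are independent and uniform on $\mathbb Z_N$, whatever $S$ is. So a label-only learner can draw these values itself and produce witnesses with exactly the right joint law.

Let it feed the resulting records to a learner that meets the $(\epsilon,\delta)$ guarantee against our provider. The labels of the $E_i$ do not depend on $u$. For each $S$ and each distribution on these bags, the simulation's failure probability is therefore the average over $u$ of that learner's failure probability on $G_{S,u}$, which is at most $\delta$. Proposition 2.1(b), with $k=n$, gives
$$m^\star_{\rm cau}\ge\frac{n+\log(1/\delta)}{28\epsilon}.\tag{6}$$

**Labels alone.** Identify $\mathbb Z_N^n$ with $\{0,1\}^{2n^2}$, and put $B_j=\{w_z:\text{bit }j\text{ of }z\text{ is }1\}$. The only word of length $n$ in $H_{\{1\},z}$ is $w_z$, so this target labels $B_j$ by bit $j$ of $z$. All labelings of these $2n^2$ bags occur, and Proposition 2.1(b) gives
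$$m^\star_{\rm lab}\ge\frac{2n^2+\log(1/\delta)}{28\epsilon}.$$
Since $n=q-1$, this completes the proof of Theorem 4.1. □

**The countable case.** The source paper's separation of learnability also follows. Place the families $\mathcal G_q$, $q\ge3$, on disjoint universes, take their union, and allow finite bags. Lemma 4.2(b) persists, because its set $P$ is nonempty whenever $W$ is, and any one word identifies $q$. So the union has VC dimension two, and its memoryless complexity obeys (1) and (4). By (6), no finite sample size suffices against deterministic causal providers.

## 5 CONCLUSION AND DISCUSSION

**Where memory matters.** Two witnesses determine the closure under either protocol. For a memoryless provider, the other records are independent of those two and so test the resulting classifier. For the causal provider in (5), one witness already lists every positive bag seen, so fitting the sample is no test at all. What survives is the bound $q$ on the number of times the closure can grow.

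**Scope and limitations.** The upper bounds in Section 4 exploit the particular family, which is all the separation requires. We do not reprove the source paper's memoryless and Littlestone bounds for arbitrary families. As in that paper, the bags are very large.

## A THE STANDARD LOWER BOUND

*Proof of Proposition 2.1.* (a) Give $B_1$ mass $3\epsilon$ and give the rest to $\varnothing$. Compare two labelings that differ on $B_1$. All training bags are empty with probability $(1-3\epsilon)^m\ge e^{-6\epsilon m}$, using $1-x\ge e^{-2x}$ on $[0,3/4]$. On that event the output has the same law under both labelings. The two errors of any classifier sum to at least $3\epsilon$, so one of them exceeds $\epsilon$. Hence
$$e^{-6\epsilon m}\le2\delta\le\sqrt\delta,$$
which gives $12\epsilon m\ge\log(1/\delta)$.

(b) Give each $B_i$ mass $8\epsilon/k$, give the rest to $\varnothing$, and label the $B_i$ by independent fair bits. Let $M\in[0,1]$ be the output's error under the uniform distribution on the $B_i$. Since $\operatorname{err}\ge8\epsilon M$, the guarantee implies $\mathbb EM\le1/8+\delta\le1/4$.

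Each $B_i$ is absent from the sample with probability at least $1-8\epsilon m/k$. In that case its label is a fair bit independent of the output. Therefore
$$\frac12\Big(1-\frac{8\epsilon m}{k}\Big)\le\mathbb EM\le\frac14,$$
so $16\epsilon m\ge k$. Adding the inequality from (a) gives $28\epsilon m\ge k+\log(1/\delta)$. □
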